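# Delightful Gradients Can Cycle Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient can be exponentially slow, but with exact advantages it solves every finite MDP in the limit. *Delightful Policy Gradient* (DG) gates each gradient term by advantage and surprisal, and has been reported to escape corners faster while keeping this guarantee. We show that the guarantee is lost. For every $\varepsilon>0$ we construct a tabular MDP with five states on which DG, started from the uniform policy, oscillates forever and never collects more than an $\varepsilon$ fraction of the optimal value. This holds at every temperature once the horizon is long enough, for all small step sizes, and under on-policy sampling. We then determine which gates are safe. A gated policy gradient converges globally on all finite MDPs if and only if none of its steps lowers the expected reward of a bandit. In particular, a gate that depends only on the advantage is safe exactly when it is constant. A one-line check on each step restores global convergence for DG.

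## 1 Introduction

The basic guarantee for softmax policy gradient (PG) is that it finds an optimal policy in every tabular MDP (Agarwal et al., 2021; Mei et al., 2020). It may need exponential time, because it lingers near sub-optimal corners of the simplex (Li et al., 2023). A natural response is to give successes more weight than failures. Self-imitation keeps only positive advantages (Oh et al., 2018). Delightful Policy Gradient suppresses rare failures and keeps rare successes (Osband, 2026). Which of these reweightings preserve global convergence?

Mei and Osband (2026) show that DG leaves sub-optimal corners on a sector of the simplex. They also state that it converges globally in tabular MDPs, and they locate its failures in shared parameters. Their convergence proofs, however, analyze a different update from the algorithm they define (Remark 1). We study that algorithm and find that it fails without any function approximation.

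The mechanism is the softmax normalizer. When DG promotes a rare good action, it lowers the logit of the dominant action. Every other action gains probability, including bad actions whose own gradient terms have been gated out. The value can therefore fall. In an MDP, a fall in value makes other states unlearn what they knew, and this can restart the whole learning process.

We prove three results. First, on an explicit five-state MDP the restart happens infinitely often, and DG stays arbitrarily far from optimal at all times (Theorem 1). Second, for a broad class of gates, a single value-lowering step in a single bandit can be turned into an MDP with a periodic orbit (Theorem 3). Third, in the absence of such steps the method converges globally (Theorem 2). Monotone improvement, usually a convenient proof device, is thus exactly the condition for global convergence. It fails for every gate whose limiting weight on rare actions depends on their advantage (Corollary 1).

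**Relation to prior work.** Mei and Osband (2026) is the closest work, and its local sector bounds are unaffected by our results. Laroche and Tachet des Combes (2022) observed that a related cross-entropy update can lower the value. They left its convergence open and proposed a monotone variant. Tabular cycles are known for Monte Carlo policy iteration (Oliviers and Vinnicombe, 2026; Chen, 2026), where value estimates lag behind the policy. Here evaluation is exact at every step. Cycles that keep dominated strategies alive are known for nonlinear evolutionary dynamics in games (Hofbauer and Sandholm, 2011).

We borrow from Li et al. (2023) the idea of using other states as timers that reorder the actions of a given state. Theorem 2 extends the convergence theorems for PG of Agarwal et al. (2021) and Liu et al. (2024). Its proof uses the coordinates $e^{-\theta}$, which Bengio et al. (2026) use in a similar way for ungated bandit flows.

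## 2 Settings and Algorithms

A finite MDP has rewards in $[0,1]$, discount $\gamma<1$, and an initial distribution $\rho$ with full support. Action sets may depend on the state. Policies are tabular softmax, $\pi(a|s)\propto e^{\theta(s,a)}$. We write $V^\pi$ and $Q^\pi$ for the value functions, $U=Q^\pi-V^\pi$ for the advantage, and $d^\pi_\rho$ for the normalized discounted visitation distribution. For a real $u$, let $u^\pm=\max(\pm u,0)$.

**Definition 1 (Gate).** A gate is a function $w:(0,1)\times\mathbb R\to[0,1]$ such that $w(p,u)\,u$ is continuous and $w$ is bounded away from zero on $(0,1)\times(0,b]$ for each $b>0$.

PG has $w=1$. DG at temperature $\eta>0$ has $w=\sigma(u\log(1/p)/\eta)$, where $\sigma$ is the logistic function. Its limit $w=\mathbb 1\{u>0\}$ is the *enlightened gradient* (EG), which we count as $\eta=0$.

Set $g_t(s,a)=w\big(\pi_t(a|s),U_t(s,a)\big)U_t(s,a)$. Ascending along $\sum_a\pi_t(a|s)\,g_t(s,a)\nabla\log\pi_t(a|s)$ gives

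$$
\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha\,c_t(s)\,\pi_t(a|s)\big(g_t(s,a)-S_t(s)\big),\qquad S_t(s)=\sum_b\pi_t(b|s)\,g_t(s,b).\tag{1}
$$

We consider three versions, all with exact advantages.

- The **sweep** version has $c_t=1$. With the DG gate it is Algorithm 2 of Mei and Osband (2026).
- The **on-policy** version has $c_t=d_\rho^{\pi_t}$.
- The **sampled** version draws $s\sim d_\rho^{\pi_t}$ and $a\sim\pi_t(\cdot|s)$, and adds $\alpha_t\,g_t(s,a)\nabla\log\pi_t(a|s)$.

Each version preserves the sum of the logits at a state. We normalize this sum to zero.

**Definition 2 (Harmful step).** A *step* applies (1) at one state, to a full-support policy $\pi$ on any number of actions and a vector $U$ with $\langle\pi,U\rangle=0$. If the result is $\pi'$, its *gain* is $\langle\pi',U\rangle$. The step is *harmful* if its gain is negative.

The gain is the change of expected reward in the bandit with reward vector $U$. A PG step is never harmful, because each logit moves in the direction of its own advantage. For any gate, a two-action step with $U\neq0$ has positive gain, because the better action's logit rises.

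**Remark 1 (Two different updates).** The monotonicity lemmas behind the convergence theorems of Mei and Osband (2026) concern $\theta_{t+1}=\theta_t+\alpha g_t$. That update has neither the factor $\pi_t$ nor the term $S_t$. It is a gated natural gradient and has no harmful steps. Our results concern (1).

## 3 Geometric Illustration in Bandits

**Escaping a corner can lower the value.** Take the rewards $(1,0.9,0.1)$ used by Mei and Osband, and the policy $\pi=(\epsilon,1-2\epsilon,\epsilon)$. The EG flow has

$$
\dot\theta=(0.1\epsilon,\,-0.1\epsilon,\,0)+O(\epsilon^2),\qquad \dot V=\sum_a\pi(a)U(a)\dot\theta(a)=-0.06\,\epsilon^2+O(\epsilon^3).
$$

The optimal arm gains on the corner arm, as intended. The worst arm also gains on it, and this costs more than the optimal arm earns.

**Adopting is fast and discarding is slow.** With two actions, let the first have probability $q$ and lead the second in reward by $\Delta$. The EG flow is

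$$
\dot q=2q^2(1-q)^2\big[(1-q)\Delta^+-q\,\Delta^-\big].\tag{2}
$$

After a time $T$ as the worse action, its probability is of order $T^{-1/2}$. If it then becomes the better action, it recovers in time of order $T^{1/2}$. A two-action state therefore acts as a clock that runs down slowly and can be rewound by a brief signal.

Our counterexample lets the first effect rewind such a clock.

## 4 Cycling in a Five-State MDP

### 4.1 Construction

There is a hub $h$, two switches $s_z$ and $s_x$, and two absorbing states, *win* and *lose*. The reward is $1$ in *win* and $0$ elsewhere, and $\rho$ is uniform. Fix small $\lambda,\delta>0$. To *exit at level $L$* means to move to *win* with probability $\delta(1+L)$ and to *lose* otherwise. All probability not listed below stays at the current state.

| State | Action | Transitions and their probabilities |
|---|---|---|
| $h$ | 1 | *win*: $5\delta\lambda^3$; $\;s_z$: $500\lambda$ |
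| $h$ | 2 | exit at level 4: $\lambda^3$; $\;s_z$: $\lambda$ |
| $h$ | 3 | *lose*: $\lambda^2$; $\;s_x$: $\lambda^2$; $\;s_z$: $\lambda$ |
| $s_z$ | quit | exit at level 0: $\lambda$ |
| $s_z$ | back | $h$: $\lambda$ |
| $s_x$ | quit | exit at level 3: $\lambda^3$ |
| $s_x$ | back | $h$: $\lambda^3$ |

Playing action 1 and always going back wins with probability one. For $\gamma$ near $1$ this is the unique optimal policy, and every policy gives every state visitation at least $(1-\gamma)/5$. The MDP thus meets the uniqueness and reachability assumptions of Mei and Osband (2026).

**Theorem 1 (DG can cycle forever).** *For every $\varepsilon\in(0,1)$ there are $\lambda,\delta>0$ and a neighborhood $\mathcal N$ of $\theta=0$ with the following property. Fix any $\eta\ge0$, and then any $\gamma$ close enough to $1$. For all sufficiently small $\alpha$ and all $\theta_0\in\mathcal N$, sweep DG and on-policy DG satisfy*

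$$
V^{\pi_t}(s)\le\varepsilon\,V^*(s)\qquad\text{for all }t\ge0\text{ and }s\in\{h,s_z,s_x\},
$$

*and $V^{\pi_t}(h)$ does not converge. Sampled DG satisfies both conclusions with probability at least $1-\varepsilon$, provided $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2$ is small enough.*

### 4.2 Reduced Flow

Let $p=\operatorname{softmax}(\theta_1,\theta_2,\theta_3)$ be the hub policy. Let $z$ and $x$ be the quitting probabilities at the switches, and set $\zeta=z/\lambda^2$. Write the probability of winning from $h$ as $\delta(1+v)$.

Measure advantages in units of $\delta\lambda^2/(1-\gamma)$. As $\gamma\to1$ and then $\delta\to0$, the hub advantages become

$$
u_1=5\lambda-500\lambda\zeta v,\qquad u_2=4\lambda-\lambda(1+\zeta)v,\qquad u_3=3x-1-(1+x+\lambda\zeta)v.\tag{3}
$$

Each has the form $u_a=m_a(L_a-v)$, with a slope $m_a>0$ and a *level*

$$
L_1=\frac1{100\zeta},\qquad L_2=\frac4{1+\zeta},\qquad L_3=\frac{3x-1}{1+x+\lambda\zeta}.
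$$

The identity $\sum_ap_au_a=0$ makes $v$ the mean of the levels with weights $p_am_a$. Put $D=\sum_ap_am_a$ and $S=\sum_ap_au_a^+$. The small-step limit of DG is

$$
\begin{aligned}
\dot\theta_a&=p_a(u_a^+-S),\\
\dot z&=2k_z\,z^2(1-z)^2\big[(1-z)v^--z\,v^+\big],\\
\dot x&=2k_x\,x^2(1-x)^2\big[(1-x)(3-v)^+-x\,(v-3)^+\big].
\end{aligned}\tag{4}
$$

The sweep version has $k_z=1/\lambda$ and $k_x=\lambda$. After a change of time, the on-policy version has

$$
k_z=\frac{1+499p_1}{\lambda}+\frac{D}{3-z-x},\qquad k_x=p_3+\frac{D}{3-z-x}.\tag{5}
$$

### 4.3 Return to the Start

Let $y_a=e^{-\theta_a}$, sorted as $y_{\min}\le y_{\rm med}\le y_{\max}$, and let $\kappa=y_{\rm med}/y_{\min}$. Define $\mathcal K$ by

$$
\begin{gathered}
100\lambda^2\le z\le1-\lambda^{1.9},\qquad 0.4\le x\le0.6,\qquad \kappa\le\lambda^{-3/2},\\
y_2-y_1\le\lambda^{-1/2},\qquad y_3-y_1\le\lambda^{-1},\qquad y_1-y_2\le\lambda^{-4/3}.
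\end{gathered}
$$

Since $y_1y_2y_3=1$ and $y_{\rm med}^3\le\kappa$, this set is compact in logit space. Its interior contains the uniform policy.

**Proposition 1 (Return).** *For small enough $\lambda$ and either choice of rates, every trajectory of (4) starting in $\mathcal K$ passes through $v>3.9$, then through $v<0$, and then lies in the interior of $\mathcal K$ at some time later than $1$.*

**Proof sketch.** Initially $s_z$ often quits, so actions 1 and 2 look poor and the bad action 3 is reinforced. As $z$ runs down, action 2 takes over and $v$ approaches $4$. The switch $s_x$ then learns to go back, which makes action 3 costly. By now action 3 is rare, and the gate barely penalizes it.

Eventually action 1 becomes the best action and starts to rise. As in Section 3, this lifts action 3 as well, and $v$ falls below zero. The fall lasts long enough for $s_z$ to relearn quitting, and is too fast for $s_x$ to prevent it. When $s_x$ catches up, the system is back in $\mathcal K$.

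A compact set that returns to its own interior still does so under small perturbations, which gives Theorem 1. Full proofs are in Appendix A.

## 5 Extension to General Gates

The construction above is tailored to DG. We now show that the existence of a harmful step decides the question for every gate.

**Theorem 2 (No harmful steps implies convergence).** *Run the sweep or on-policy version of (1) with any $\alpha>0$ and $g_t=w_tU_t$. The weights $w_t(s,a)\in[0,1]$ may be arbitrary, subject to a uniform positive lower bound wherever $U_t(s,a)>0$. If no step taken is harmful, then $V^{\pi_t}\to V^*$.*

**Theorem 3 (One harmful step implies a cycle).** *Fix a gate and a step size $\alpha>0$, and suppose the sweep update has a harmful step. Then there are a finite MDP and finite initial logits for which its iterates form a nonconstant periodic sequence of sub-optimal policies.*

Theorem 3 rests on two lemmas. A *loop* of length $N$ is a sequence of steps, with vectors $U_1,\dots,U_N$, that returns to its starting policy. Steps with $U_t=0$ are allowed and change nothing. A loop *opposes* $\psi\in\mathbb R^N$ if

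$$
\sum_t\psi_t\,U_t(a)<0\qquad\text{for every action }a.
$$

**Lemma 1 (Opposing loops).** *Under the hypothesis of Theorem 3, for all large $N$, every nonzero $\psi\in\mathbb R^N$ with $\sum_t\psi_t=0$ is opposed by a loop satisfying $\frac1N\sum_t\|U_t\|_\infty\le\frac12$.*

**Lemma 2 (Realization).** *If the conclusion of Lemma 1 holds for some $N\ge2$, then there is a finite MDP in which the sweep iterates follow a loop of length $N$ at every state, with nonconstant values.*

**Proof sketch.** View the value of a state over one period as a vector in $\mathbb R^N$, and place the states on a large sphere. Adding the advantages of an opposing loop moves a point of the sphere strictly inward. Each action value is therefore a discounted convex combination of state values. The coefficients of that combination are the transition probabilities.

**Corollary 1 (Safe gates).** *Fix $\alpha>0$. Call a gate safe if the sweep version satisfies $V^{\pi_t}\to V^*$ on every finite MDP from every initialization.*

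1. *A gate is safe if and only if it has no harmful step.*
2. *If $w_0(u)=\lim_{p\to0}w(p,u)$ exists for all $u\ne0$ and is not constant, the gate is not safe.*
3. *A gate that depends only on $u$ is safe if and only if it is constant on $u\neq0$.*

For example, weighting negative advantages by $0.99$ and positive ones by $1$ already forfeits the guarantee.

**Corollary 2 (Two actions, and a repair).** *Sweep and on-policy DG converge globally when every state has at most two actions. They converge globally on every finite MDP if each harmful step is replaced by the PG step at that state.*

Both statements follow from Theorem 2 and the observations after Definition 2. The three actions in Theorem 1 are therefore the minimum.

## 6 Conclusion

Gating helps a rare good action escape a corner, but it can also lift rare bad actions. In an MDP this can turn a slow transient into permanent failure. For gated policy gradients, universal global convergence is equivalent to one-step improvement in bandits.

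The results have limits. Theorem 1 uses a very long horizon and does not show that cycling is common in practice. Theorem 3 covers every unsafe gate, but its MDP depends on the step size and we do not claim that its orbit is stable. Whether the repaired version of DG converges in polynomial time remains open.

## Appendix A: Proofs

In A.1 and A.2, the symbols $\lesssim,\asymp,O,o$ refer to $\lambda\to0$, uniformly over starting points in $\mathcal K$. We write

$$
\Lambda=\log(1/\lambda),\qquad R=\max_a|u_a|,\qquad Z=\sum_ae^{\theta_a},\qquad \zeta_*=1/399.
$$

Note that $L_1<L_2$ exactly when $\zeta>\zeta_*$. Also $|L_3|<1$, and hence $v>-1$.

### A.1 Basic Estimates

Both choices of rates have $k_z\asymp1/\lambda$. Throughout A.2 we will have $\zeta\ge0.011$ or $p_2\ge1/2$. Then $D\gtrsim\lambda$, so $\lambda\lesssim k_x\lesssim D$. Nothing else about the rates is used.

**(a) Reciprocal coordinates.** From (4) and $y_1y_2y_3=1$,

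$$
\dot y_a=\frac{S-u_a^+}{Z},\qquad p_a=\frac1{Zy_a},\qquad 2\sqrt{y_a}\le Z\le3\,y_{\rm med}\,y_{\max}.
$$

**(b) The runner-up decays slowly.** Since also $S=\sum_ap_au_a^-$, we have $S\le(1-p_b)R$ for each $b$. Let $p_{\rm med}$ be the middle probability. Each trailing logit falls at rate at most $p_{\rm med}S$, so the leading logit rises at rate at most $2p_{\rm med}S$. Hence $\dot\kappa\le3S\le6R/\kappa$ almost everywhere, that is,

$$
\tfrac{d}{dt}\kappa^2\le12R.
$$

**(c) If only one $u_a$ is positive, then $\dot v\ge0$.** Differentiating $\sum_ap_au_a=0$ gives

$$
D\dot v=\sum_ap_au_a\dot\theta_a+\sum_ap_a\big(\partial_\zeta u_a\,\dot\zeta+\partial_xu_a\,\dot x\big).
$$

The second sum is nonnegative by (3) and (4). With one positive advantage, each term of the first sum is nonnegative too.

**(d) Switches.** From (4),

$$
\tfrac d{dt}\zeta^{-2}\asymp\lambda^3v(1-z)^2\quad(v>0),\qquad -\tfrac d{dt}\zeta^{-1}\asymp\lambda|v|(1-z)^3\quad(v<0),
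$$

$$
\tfrac d{dt}(1-z)^{-2}\lesssim\lambda^{-1},\qquad \tfrac d{dt}(1-x)^{-2}\lesssim k_x,\qquad \tfrac d{dt}x^{-2}\le4k_x(v-3)^+.
$$

**(e) Intervals with $u_1<0$.** Consider an interval that starts with $z\le1-\lambda^{1.9}$, and on which $u_1<0$ and $\zeta\ge0.011$. Then $\zeta v>1/100$, so $z$ decreases. Let $\Psi'(z)=z^{-2}(1-z)^{-2}$. We have $-\frac d{dt}\Psi(z)\asymp\lambda\zeta v$. The function $\Psi$ falls by $O(\lambda^{-2})$ in total, and by $O(\lambda^{-1.9})$ while $z\ge\lambda^{1.9}$. Therefore

$$
\int\zeta v\,dt\lesssim\lambda^{-3},\qquad \text{time spent with }z\ge\lambda^{1.9}\ \lesssim\ \lambda^{-2.9}.
$$

By (a), $y_2-y_1$ and $y_3-y_1$ do not increase. Also $\frac d{dt}(y_1-y_2)\le4\lambda/Z\le2\lambda/\sqrt{y_1}$, so $((y_1-y_2)^+)^{3/2}$ grows at rate at most $3\lambda$.

### A.2 Proof of Proposition 1 (Return)

We follow a trajectory from $\mathcal K$ through five phases. The sign of $L_3-L_1$ is the sign of

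$$
E=3x-1-\frac{1+x}{100\zeta}-\frac\lambda{100}.
$$

**Phase 1: action 3 is reinforced, then action 2 takes over.** This phase ends at the first time $t_1$ with $\zeta=0.011$. During it, $L_1<\min(1,L_2)$ and $v\le4$.

We first show that $u_1<0$ throughout. Until $v$ first reaches $2$, the variable $x$ increases. It passes $0.99$ within time $O(1/\lambda)$, while $\zeta>50$ by (d). We have $E>0$ when $x\ge0.4$ and $\zeta\ge50$, and also when $x\ge0.99$ and $\zeta\ge0.011$. So action 1 has the lowest level, and $u_1<0$. Once $v\ge2$, both $u_1$ and $u_3$ are negative, and (c) keeps $v\ge2$.

Now (e) gives $t_1\lesssim\lambda^{-3}$ and $\int R\lesssim\int(1+\lambda\zeta v)\lesssim\lambda^{-3}$. By (b), (e), and $\min(y_1,y_2)\le y_{\rm med}$,

$$
\kappa\lesssim\lambda^{-3/2},\qquad y_{\rm med},\,y_2\lesssim\lambda^{-1/2},\qquad y_1,\,y_3\lesssim\lambda^{-4/3}.\tag{6}
$$

Thus all hub logits are $O(\Lambda)$. Moreover $p_2\gtrsim\lambda^{3/2}$: if $y_2=y_{\max}$ then $p_2\ge1/(3y_2^3)$, and otherwise $p_2\ge1/(3\kappa)$. Finally, (e) gives $\int k_x\lesssim\int(1+\lambda\zeta)\lesssim\lambda^{-3.9}$, so $1-x\gtrsim\lambda^{1.95}$ by (d).

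Next we show that $y_3\le y_1$ at some time before $\zeta$ reaches $50$. Suppose $y_3>y_1$ and $\zeta\ge50$. Then $x\ge0.4$, $p_3\le1/2$ and $y_1\le y_{\rm med}$. Hence $y_3\lesssim\lambda^{-1}$, and (a) gives $p_3\gtrsim\lambda^{5/2}$. There are two cases.

- If $\zeta v\le4.5$, then $v\le0.09$ and $u_3\ge0.05$. So $\dot\theta_3\ge p_3(u_3/2-4\lambda)\gtrsim\lambda^{5/2}$.
- If $\zeta v>4.5$, then $u_1,u_2\le-\lambda/2$. So $\dot\theta_3=(1-p_3)S\ge\lambda/8$.

This situation can last only $O(\lambda^{-5/2}\Lambda)$, whereas $\zeta$ needs time $\gtrsim\lambda^{-3}$ to reach $50$. By (e), $p_1\le p_3$ for the rest of the phase.

Now consider the window $0.011\le\zeta\le0.012$, which lasts $\gtrsim\lambda^{-3}$. While $v<2$ we have $u_2\ge\lambda$. Since $p_2u_2\le S\lesssim1-p_2$, also $1-p_2\gtrsim\lambda$. If $u_3>0$, then $v<1$ and $p_3u_3\le p_1|u_1|$, so $u_3\le|u_1|\le\lambda\le u_2/2$. In all cases with $v<2$,

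$$
\dot\theta_2=p_2\big[(1-p_2)u_2-p_3u_3^+\big]\ge\tfrac12p_2(1-p_2)u_2\gtrsim\lambda^{5/2}.
$$

So $v\ge2$ after time $o(\lambda^{-3})$ in the window. From then on $\theta_1$ and $\theta_3$ decrease, $\dot\theta_2=(1-p_2)S$, and $4\lambda\ge S\ge p_3\ge(1-p_2)/2$. The odds $\omega=(1-p_2)/p_2$ therefore satisfy $\frac d{dt}\omega^{-2}\gtrsim1$, which gives $\omega(t_1)\lesssim\lambda^{3/2}$.

Define

$$
B=y_3^3=\frac{p_1p_2}{p_3^2},\qquad Y=y_1(t_1)\lesssim\lambda^{-4/3}.
$$

At $t_1$ we have $y_2<y_3\le y_1$, so $\kappa=y_3^2Y$. Then (6) gives

$$
B(t_1)\lesssim\min\big(\lambda^{-3/2},\ \lambda^{-2}/Y\big).\tag{7}
$$

**Phase 2: action 1 becomes the best action.** This phase ends at the first time $t_2$ with $\zeta=\zeta_*-\lambda^{1/3}$.

As long as $\omega\le2\omega(t_1)$, we have $D\asymp\lambda$ and $v=L_2+O(\lambda^{1/2})>3.9$. Hence $u_3<0$, $-\dot\zeta\asymp\lambda^3$, and

$$
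u_1=1995\,\lambda\,\frac{\zeta_*-\zeta}{1+\zeta}+O(\lambda^{3/2}).
$$

So $u_1^+$ is $O(\lambda^{4/3})$ and is nonzero for time $O(\lambda^{-8/3})$. Since $\dot\theta_3\le0$ and the logits sum to zero, $\frac d{dt}\log\omega\le2p_1u_1^+$. This integrates to $O(\lambda^{1/6})$, so the bound on $\omega$ persists and $t_2-t_1\asymp\lambda^{-3}$.

By (b), $S\lesssim\lambda^{3/2}$. The logits $\theta_1$ and $\theta_3$ therefore fall by at most $\int\omega S=O(1)$. Hence $y_1(t_2)\lesssim Y$, and (7) also holds at $t_2$.

While $x\ge1/2$, the quantity $1/(1-x)$ falls at rate $\gtrsim\lambda$. So $x\le1/2$ after time $O(\lambda^{-2.95})$. Thereafter $x^{-2}$ grows at rate $\gtrsim\lambda$, giving $x(t_2)\lesssim\lambda$.

**Phase 3: action 1 lifts action 3.** Put $q=p_3/(\lambda p_2)$, so that $q(t_2)\lesssim\lambda^{1/2}$ and $\log q=\theta_1+2\theta_3+\Lambda$. Whenever $p_1,x=o(1)$ and $q,\zeta=O(1)$,

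$$
v=\frac{4-q}{1+\zeta+q}+o(1),\qquad D\asymp\lambda.\tag{8}
$$

This phase ends at the first time $t_3$ with $q=1/5$. Assume provisionally that $B\le\lambda^{-7/4}$. Then $p_1p_2=Bp_3^2=o(1)$, so $p_1=o(1)$ by continuity. By (8), $v>3$, so $x$ and $\zeta$ keep decreasing and $-u_3\asymp1$.

We claim that

$$
\lambda(\zeta_*-\zeta)\,p_1\lesssim\dot\theta_1\le5\lambda p_1.\tag{9}
$$

The difference $u_1-u_2=\lambda(1+v-499\zeta v)$ is affine in $v$. It equals $\lambda$ at $v=0$ and $A:=1995\lambda(\zeta_*-\zeta)/(1+\zeta)$ at $v=L_2$. If $v\le L_2$, it follows that $u_1-u_2^+\ge\min(\lambda,A)$. If $v>L_2$, then $p_1u_1\ge p_2|u_2|$, so $A=u_1+(m_1/m_2)|u_2|\le3u_1$. Since $\dot\theta_1\ge p_1p_2(u_1-u_2^+)$ and $u_1\le5\lambda$, this proves (9).

If $u_2\ge0$ then $S=p_3|u_3|$, and otherwise $S=\dot\theta_1/(1-p_1)$. In both cases $p_3\lesssim S\lesssim p_3+\dot\theta_1$. Substituting in $\dot B=3Bp_3S$ and using (9),

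$$
\lambda^{-1}\dot\theta_1\lesssim\dot B\lesssim p_1+\lambda B\dot\theta_1\lesssim\lambda^{-4/3}\dot\theta_1.\tag{10}
$$

Since $\theta_1\le\theta_2$, we have $\theta_1\le\frac16\log B$, so $\theta_1$ rises by $O(\Lambda)$ in total. Thus $B\lesssim B(t_2)+\lambda^{-4/3}\Lambda\lesssim\lambda^{-3/2}$, and the provisional bound persists.

After time $O(\lambda^{-3})$ we have $\zeta\le\zeta_*/2$. Also $p_1\ge1/(3y_1^2y_3)\gtrsim\lambda^{1/2}/Y^2$. So (9) and (d) give

$$
t_3\lesssim\lambda^{-3}+\lambda^{-3/2}Y^2\Lambda\lesssim\lambda^{-4.2},\qquad 1/\zeta(t_3)\lesssim1+\lambda^{3/4}Y\Lambda.
$$

During the phase $\log q$ rose by $\gtrsim\Lambda$ while $\theta_3$ fell, so $\theta_1$ rose by $\gtrsim\Lambda$. Let $\bar p=p_1(t_3)\asymp\lambda^2B(t_3)$. By (7) and (10),

$$
\lambda\Lambda\lesssim\bar p\lesssim\min(\lambda^{1/2},1/Y)+\lambda^{2/3}\Lambda,\qquad\text{and hence}\qquad \frac{\bar p}{\zeta(t_3)}\lesssim\lambda^{1/12}\Lambda^2=o(1).\tag{11}
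$$

**Phase 4: the fall in value rewinds the clock.** Continue until $\zeta=200$ or $q=6$. We show by continuity that $q$ keeps increasing, $p_1\asymp\bar p$, and $x\lesssim\lambda$.

Suppose this has held so far. If $\zeta\le\zeta_*$, then (8) gives $-1/3\le v\le3.2$. If $\zeta>\zeta_*$, then $v$ has already been negative, so $q\ge4-o(1)$ and $-1/3\le v\le o(1)$. In both cases $u_2>0$, $u_1-u_2\ge\lambda/6$, and $u_1\lesssim\lambda$. Therefore

$$
\dot\theta_1\asymp\lambda p_1,\qquad |\dot\theta_3|=p_3S\lesssim\lambda^2=o(\dot\theta_1),
$$

where the last step uses (11). So $\log q$ increases at rate $\asymp\lambda p_1$. The quantity $\log(p_1/p_2)=2\theta_1+\theta_3$ increases at most three times as fast, which preserves $p_1\asymp\bar p$. The phase lasts $O(1/(\lambda\bar p))$. In that time $1/x$ falls by $O(1/\bar p)=o(1/\lambda)$, which preserves $x\lesssim\lambda$.

By (d) and (11), $1/\zeta=o(1/\bar p)$ throughout. Suppose $q$ crossed $[5,6]$ with $\zeta\le200$. By (8), $v\le-1/210$ for a time $\gtrsim1/(\lambda\bar p)$. Then (d) would lower $1/\zeta$ by $\gtrsim1/\bar p$, which is impossible.

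So $\zeta$ reaches $200$ at some time $t_4$, and $v$ has been negative. At $t_4$,

$$
p_2>p_1>p_3,\qquad \kappa\le1/\lambda,\qquad y_3\lesssim\lambda^{-1/2}.
$$

At every time so far with $v>3$, we had $\zeta<1/3$ and $p_3\le S\le5\lambda$, hence $k_x\lesssim\lambda$. So (d) gives $1/x(t_4)\lesssim\lambda^{-1.6}$.

**Phase 5: the second switch catches up.** Continue until $x=1/2$. While $\zeta\ge100$, all levels are at most $1/3$, so $1/x$ falls at rate $\gtrsim\lambda$. The phase thus lasts $O(\lambda^{-2.6})$. By (d), $\zeta^{-2}$ grows by $o(1)$ and $(1-z)^{-2}\lesssim\lambda^{-3.6}$. Hence $100\lambda^2<z<1-\lambda^{1.9}$ throughout.

The function $E$ starts negative and ends positive. At any zero of $E$ we have $x\ge1/3$ and $0<v<L_2$. There $\dot x\gtrsim\lambda$ and $\frac d{dt}\zeta^{-1}\lesssim\lambda^3\zeta v\lesssim\lambda^3$, so $\dot E>0$. Thus $E$ changes sign exactly once, at a time $t_*$.

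Before $t_*$, the levels satisfy $L_3<L_1<L_2$. So $\zeta v<4$, $-2\le u_3<0$, and $y_3$ remains the largest coordinate. If $u_1>0$, then $u_1\le500u_2$ by (3), and $p_1u_1+p_2u_2\le2p_3$ gives $u_1\lesssim p_3$. We also have $R\lesssim1$: for $v\ge0$ both $|u_1|$ and $|u_2|$ are $O(\lambda)$, and for $v<0$ we have $0<u_2\le u_1$. By (a),

$$
\tfrac d{dt}(y_3-y_1)=u_1^+/Z\lesssim p_3/Z\lesssim y_3^{-2},
$$

so $(y_3-y_1)^3\lesssim\lambda^{-2.6}$ at $t_*$.

After $t_*$, action 1 has the lowest level and (e) applies. Over the whole phase $\int R\lesssim\lambda^{-2.6}$, so (b) gives $\kappa\lesssim\lambda^{-1.3}$. In particular, $y_1,y_2\le y_{\rm med}=o(\lambda^{-1/2})$ at $t_*$. By (e), at the end of the phase,

$$
y_2-y_1\le o(\lambda^{-1/2}),\qquad y_3-y_1\le o(\lambda^{-1}),\qquad y_1-y_2\lesssim(\lambda^{-1.6})^{2/3}=o(\lambda^{-4/3}).
$$

Every inequality defining $\mathcal K$ now holds strictly. ∎

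### A.3 Proof of Theorem 1 (DG can cycle forever)

Fix $\lambda$ as in Proposition 1. We derive (4) and then show that the iterates follow it.

**Derivation.** The winning probabilities from $s_z$ and $s_x$ are $\delta(1+(1-z)v)$ and $\delta(1+3x+(1-x)v)$. From the table, the hub advantages in winning probability are $\delta\lambda^2$ times (3), except that $5\lambda$ is replaced by $5\lambda(1-\delta(1+v))$. Quitting leads going back by $-\delta\lambda v$ at $s_z$, and by $\delta\lambda^3(3-v)$ at $s_x$. Letting $\delta\to0$ and using (2) gives (4) with the sweep rates.

In the same limit, the expected numbers of visits are

$$
n(h)=\frac{3-z-x}{5\lambda^2D},\qquad n(s_z)=\frac{1/5+\lambda(1+499p_1)\,n(h)}{\lambda},\qquad n(s_x)=\frac{1/5+\lambda^2p_3\,n(h)}{\lambda^3}.
$$

Multiplying the sweep rates by $n(s_z)/n(h)$ and $n(s_x)/n(h)$ gives (5).

As $\gamma\to1$, the quantity $(1-\gamma)V^\pi$ tends to the winning probability. On the three decision states, $d_\rho^\pi/(1-\gamma)$ tends to the expected number of visits. Both limits are uniform on compact sets of logits. With $\ell=\log(1/\pi(a|s))$, we also have

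$$
\big|U\sigma(U\ell/\eta)-U^+\big|\le|U|\,e^{-|U|\ell/\eta}\le\eta/\ell.
$$

This is negligible in units of $\delta\lambda^2/(1-\gamma)$ as $\gamma\to1$.

Let $F$ be the locally Lipschitz vector field (4) in logit coordinates $\xi$. Each deterministic version of DG then has the form

$$
\xi_{t+1}=\xi_t+\tau_t\big(F(\xi_t)+e_t\big).
$$

On a fixed compact set, $\tau_t/\alpha$ lies between two positive constants. The errors $e_t$ can be made uniformly small there by choosing first $\delta$, independently of $\eta$, and then $\gamma$.

**Trapping.** By Proposition 1 and continuity of the flow, $\mathcal K$ is covered by finitely many compact sets $\mathcal K_i$ with the following property. The flow carries $\mathcal K_i$ into the interior of $\mathcal K$ at a common time $T_i\ge1$, passing through $v>3.9$ and $v<0$ on the way. Let $\mathcal C$ be a compact neighborhood of all these trajectory segments.

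If $\alpha$ and the errors are small enough, Grönwall's inequality shows that iterates starting in $\mathcal K_i$ track the flow until time $T_i$. They stay in $\mathcal C$ and return to $\mathcal K$. By induction they stay in $\mathcal C$ forever and repeat the excursion infinitely often. Hence $V^{\pi_t}(h)$ does not converge.

On $\mathcal C$, the winning probabilities from the decision states are $O(\delta)$, while $(1-\gamma)V^*\to1$ at those states. Taking $\delta$ small gives the value bound, with $\mathcal N$ the interior of $\mathcal K$.

**Sampling.** The sampled version adds to the on-policy version a martingale whose increments are $O(\alpha_t)$ on $\mathcal C$. Stop it on leaving $\mathcal C$. If $\sum_t\alpha_t^2$ is small enough, Doob's $L^2$ inequality keeps its supremum below any prescribed tolerance with probability at least $1-\varepsilon$. On that event the same Grönwall argument applies to every excursion. There are infinitely many excursions because $\sum_t\alpha_t=\infty$. ∎

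### A.4 Proof of Theorem 2 (No harmful steps implies convergence)

The factor $c_t(s)$ lies in $[(1-\gamma)\min\rho,\,1]$, so we absorb it into $w_t$. Nonnegative gains and the policy improvement theorem make $V^{\pi_t}$ and $Q_t=Q^{\pi_t}$ nondecreasing. Both therefore converge. It suffices to show that no limiting advantage is positive, since the limiting value then solves the Bellman optimality equation.

Fix a state with $K$ actions, and suppose $\lim_tU_t(a)>0$. Constants below may depend on the trajectory but not on $T$. Let $y_t(b)=e^{-\theta_t(b)}$, $Z_t=\sum_be^{\theta_t(b)}\ge1$, and $Y_T=\max_{t\le T,\,b}y_t(b)$. Since the logits sum to zero, $|\theta_t(b)|\le K\log Y_T$ for $t\le T$.

By (1) and Cauchy–Schwarz,

$$
\langle Q_t,\theta_{t+1}-\theta_t\rangle=\alpha\sum_b\pi_t(b)\,w_t(b)\,U_t(b)^2\ge\alpha S_t^2.
$$

Since $Q_t$ is monotone and bounded, summation by parts gives $\sum_{t<T}S_t^2\lesssim1+\log Y_T$. Logit increments are bounded, so

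$$
y_{t+1}(b)-y_t(b)=-\beta_t(b)\,\frac{g_t(b)-S_t}{Z_t},\tag{12}
$$

with $\beta_t(b)$ between two positive constants.

There is $c>0$ with $g_t(a)\ge2c$ for large $t$. So $g_t(a)-S_t\ge c$ at all but $O(1+\log Y_T)$ times before $T$. Since $y_T(a)>0$, equation (12) yields $\sum_{t<T}1/Z_t\lesssim1+\log Y_T$.

Applying (12) to every action now gives $Y_T\lesssim1+\log Y_T$, so $Y_T$ is bounded. Then $Z_t$ is bounded and $\sum_t1/Z_t$ is finite, a contradiction. ∎

### A.5 Proof of Lemma 1 (Opposing loops)

Constants here may depend on the gate and on $\alpha$. We first build three tools.

**Steering.** Every sufficiently small zero-sum logit displacement is produced by one step with $\|U\|_\infty\le1$, uniformly over compact sets of full-support policies.

To see this, take a zero-sum vector $b$ with $\|b\|_2\le1/2$ and set $U=b-\langle\pi,b\rangle\mathbf 1$. The resulting displacement $\Delta(b)$ is continuous and has zero sum. It satisfies $\langle b,\Delta(b)\rangle=\alpha\sum_a\pi_aU_ag_a$, which is bounded below by a positive constant on the sphere $\|b\|_2=1/2$. For a small target $d$, we thus have $\langle b,\Delta(b)-d\rangle>0$ on that sphere. Brouwer's theorem then gives a solution of $\Delta(b)=d$ in the ball.

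Consequently, any two policies in a compact set are joined by a bounded number of such steps.

**A loop with $\sum_tU_t(a)>0$ for every $a$.** With two actions, take a small nonzero step $U$ from the uniform policy $\pi$, and a step $U'$ back. Then $\sum_aU(a)=0$. Also $\sum_aU'(a)=2\langle\pi,U'\rangle>0$, since two-action steps have positive gain. Follow this loop by its copy with the actions exchanged.

**A loop with $\sum_tU_t(a)<0$ for every $a$.** Use three actions. Consider a step with $\|U\|_\infty\le1$ and displacement $d$. We have $d_a/\pi_a=\alpha(g_a-S)$ and $\min_ag_a\le0$. Definition 1 then gives

$$
\sum_aU(a)\lesssim\max_ag_a\lesssim\max_a|d_a|/\pi_a.\tag{13}
$$

Steer the logits along straight segments from $0$ to $(L,L,-2L)$, and then to $(2L,0,-2L)$. On the first segment all probabilities are $\gtrsim e^{-3L}$. On the second, $d_3=0$ and $\pi_1,\pi_2\gtrsim e^{-2L}$. By (13), these steps add at most $O(Le^{3L})$ to $\sum_{t,a}U_t(a)$.

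Now take steps with $U=(\pi_3/\pi_1,\,0,\,-1)$. Each moves the logits by $O(e^{-4L})$ and adds at most $-1/2$ to the sum. We can take $\gtrsim e^{4L}$ of them while moving a distance of at most $1$.

Return by equalizing the first two logits with the third fixed, and then moving straight to $0$. This again adds at most $O(Le^{3L})$. For large $L$ the total is negative. Concatenating the three cyclic relabelings of this loop gives that same negative total to each action.

**Opposing a given $\psi$.** Let $n$ bound the lengths of these two loops. Choose $\beta>1$ such that their strict inequalities survive when the steps are weighted by arbitrary numbers in $[1,\beta]$. Normalize $\|\psi\|_\infty=1$.

*Case 1: some $n$ nonzero entries of $\psi$ have the same sign and magnitudes within a factor $\beta$.* Run the loop of the opposite sign at those times, and set $U_t=0$ elsewhere. This opposes $\psi$.

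*Case 2: there are no such entries.* Every band $(m/\beta,m]$ then contains fewer than $2n$ of the magnitudes $|\psi_t|$. Hence at most $O(1+\log(1/\nu))$ magnitudes exceed any given $\nu\in(0,1)$.

Let $m$ be the second largest magnitude. The magnitudes other than the largest sum to at least $1$, because $\sum_t\psi_t=0$. They sum to at most $Cm$, where $C=2n/(1-1/\beta)$. So there are two times $i,j$ with $|\psi_i|,|\psi_j|\in[1/C,1]$.

View time cyclically. Name the two times so that the arc from $j$ forward to $i$ contains at least half of the other entries of magnitude at most $\nu$.

At time $i$, take a fixed step $(\pi,U)$ whose gain $G$ satisfies $\psi_iG<0$. This is the harmful step if $\psi_i>0$, and a nontrivial two-action step if $\psi_i<0$. Rest until time $j$, and then take the step

$$
U'=-\frac{\psi_i}{\psi_j}\,(U-G\mathbf 1).
$$

This vector has mean zero under the current policy, by the definition of $G$. The two steps contribute $\psi_iU+\psi_jU'=\psi_iG\,\mathbf 1$, and each coordinate of this vector is at most $-|G|/C$.

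The resulting policy lies in a compact set that does not depend on $\psi$, $N$ or $\nu$. So it can be steered back to $\pi$ in at most $n'$ steps, for a constant $n'$. Choose $\nu<|G|/(Cn')$ for both possible values of $G$. For large $N$, the arc from $j$ to $i$ contains $n'$ times with $|\psi_t|\le\nu$. Place the steering steps there and rest at all other times. They contribute at most $n'\nu<|G|/C$ to each coordinate, so the loop opposes $\psi$.

In both cases $\sum_t\|U_t\|_\infty$ is bounded independently of $N$ and $\psi$. This gives the bound on the average for large $N$. ∎

### A.6 Proof of Lemma 2 (Realization) and Theorem 3

Let $W$ be the space of zero-sum vectors in $\mathbb R^N$. A given loop opposes an open set of vectors. By compactness, there are finitely many loops and a constant $c>0$ such that each unit vector $\psi\in W$ has one of them, $U^\psi$, with $\langle\psi,U^\psi(a)\rangle\le-c$ for all $a$.

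Write $U^\psi(a)=\mu^\psi(a)\mathbf 1+f^\psi(a)$, with $f^\psi(a)\in W$ and $|\mu^\psi(a)|\le1/2$. The vectors $f^\psi(a)$ have norm at most some $C$. For $M$ large,

$$
\big\|\psi+f^\psi(a)/M\big\|^2\le1-2c/M+C^2/M^2=:\varrho^2<1.
$$

Choose $\gamma\in(\varrho,1)$. Choose a finite set $\mathcal S$ of unit vectors in $W$ whose convex hull contains the ball of radius $\varrho/\gamma$. For each $\psi\in\mathcal S$ and each action $a$ of its loop, there is a probability vector $P(\cdot|\psi,a)$ on $\mathcal S$ with

$$
M\psi+f^\psi(a)=\gamma\sum_{\psi'}P(\psi'|\psi,a)\,M\psi'.
$$

Take $\mathcal S$ as the state space, $P$ as the transition kernel, and $r(\psi,a)=\frac12+\mu^\psi(a)\in[0,1]$ as the reward. Let $\pi_t(\cdot|\psi)$ be the policy from which step $t$ of the loop is taken. Set

$$
V_t(\psi)=M\psi_t+\frac1{2(1-\gamma)}.
$$

Then

$$
r(\psi,a)+\gamma\sum_{\psi'}P(\psi'|\psi,a)V_t(\psi')=V_t(\psi)+U_t^\psi(a).
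$$

Averaging over $\pi_t(\cdot|\psi)$ shows that $V_t$ solves the Bellman equation of $\pi_t$. Hence $V_t=V^{\pi_t}$, and the true advantages are $U_t^\psi(a)$. The sweep update therefore maps $\pi_t$ to $\pi_{t+1}$, with indices modulo $N$. The values are nonconstant because $\psi$ is nonzero and has zero sum. This proves Lemma 2.

A full-support optimal policy has zero advantages and is a fixed point of (1). It cannot lie on a nonconstant periodic orbit. With Lemma 1, this proves Theorem 3. ∎

### A.7 Proof of Corollary 1 (Safe gates)

Part 1 combines Theorems 2 and 3. Advantages in a fixed MDP are bounded, so Definition 1 supplies the lower bound that Theorem 2 requires.

For part 2, choose $u_+>0>u_-$ with $w_0(u_+)\ne w_0(u_-)$. Give one action probability $1/2$ and a small advantage $b$. Add two groups of $k$ actions, with advantages $u_\pm$ and total probabilities $P_\pm$ spread evenly within each group, where

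$$
P_++P_-=\tfrac12,\qquad \tfrac b2+P_+u_++P_-u_-=0.
$$

As $k\to\infty$, the displacements of the grouped logits tend to zero. The term $S$ tends to $S_0+O(b)$, where

$$
S_0=\frac{u_+|u_-|}{2(u_++|u_-|)}\big(w_0(u_+)-w_0(u_-)\big)\neq0.
$$

The displacement of the first action therefore tends to $d=-\alpha S_0/2+O(b)$. The gain has the sign of $\sum_a\pi_aU_a(e^{\Delta\theta_a}-1)$, which tends to $\frac b2(e^d-1)$. This is negative when $b$ is small and has the sign of $S_0$. The step is thus harmful for large $k$, and part 1 applies.

For part 3, a nonconstant gate is covered by part 2. A constant gate is PG with a rescaled step size, and has no harmful step. ∎
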